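# A CONVERSE TO THE INTERIOR MAPPING THEOREM OF FABIAN AND PREISS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the increments of a mapping $F$, defined on a ball of a Banach space, be controlled by a bounded convex set $\mathcal M$ of linear operators of rank at most $k$. We bound the packing numbers of the $F$-image of a smaller concentric ball by those of the images of the original ball under the members of $\mathcal M$. The constant depends only on $k$ and on the ratio of the radii. For finite dimensional targets this gives a converse to the theorem of Fabian and Preiss, with the optimal exponent: if the range of $F$ has an interior point, then $\mathcal M$ contains a surjection. It also gives a Sard type theorem for Lipschitz mappings under a rank condition on sums of derivatives. For infinite dimensional targets the converse fails, and we prove a substitute which is sharp in Hilbert space.

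**Key words:** Interior mapping theorem, convex set of operators, metric entropy, Sard's theorem, matrices of bounded rank.

**Classification:** 58C15, 58C25, 49J52

---

**1. Introduction.** Clarke [4] and Pourciau [11] proved that a Lipschitz mapping from $\mathbb R^n$ to $\mathbb R^k$ is open at a point if all matrices of its generalized Jacobian there have rank $k$. Fabian and Preiss [6] extended this to reflexive spaces, using one convex set of operators for a whole ball.

Let $X,Y$ be real Banach spaces with closed unit balls $B_X,B_Y$. Let $U\subset X$ be the open ball of centre $x_0$ and radius $r$, and write $B(x_0,s)=x_0+sB_X$. Let $\mathcal M\subset\mathcal L(X,Y)$ be nonempty, bounded and convex, and let $\beta\ge0$. The hypothesis of [6] on a mapping $F:U\to Y$ is that, for all $x\in U$ and $h\in X$, some $t\in(0,1]$ and $L\in\mathcal M$ satisfy $x+th\in U$ and

$$\|F(x+th)-Fx-tLh\|\le t\beta\|h\|. \tag{1}$$

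Put $\operatorname{sur}L=\sup\{s\ge0: sB_Y\subset L(B_X)\}$.

**Theorem 1** ([6, Theorem 2]). Let $X,Y$ be reflexive and let $F$ be continuous and satisfy (1). If $\varrho>0$ and $\operatorname{sur}L\ge\beta+\varrho$ for all $L\in\mathcal M$, then, for each $\theta\in(0,1)$, the set $F(B(x_0,\theta r))$ contains the open ball of centre $Fx_0$ and radius $\theta\varrho r$.

We ask the opposite question. *If the range of $F$ contains a ball and $\beta$ is small, must $\mathcal M$ contain a surjection?* The later work on Theorem 1 known to us, such as [10] and [3], concerns sufficient conditions for openness.

If $X=Y=\mathbb R^k$, the area formula provides a surjective derivative. If $\dim X>\dim Y$, there may be none: Kaufman [9] constructed a $C^1$ mapping of a cube onto a square whose derivative has rank at most one everywhere. For this reason Sard's theorem and its quantitative form due to Yomdin [13] need higher smoothness, and Azzam and Schul [2] need a stronger assumption than a large range. We show that convexity can take the place of smoothness.

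**Theorem 2.** For $k\in\mathbb N$ and $\theta\in(0,1)$ there is $c>0$ with the following property. Let $X$ be any Banach space, let $\dim Y=k$, and let $F$ be continuous and satisfy (1). Let $\Lambda>0$ be such that $\|L\|+\beta\le\Lambda$ for $L\in\mathcal M$. If $F(B(x_0,\theta r))$ contains a ball of radius $\varrho r$, then

$$\sup_{L\in\mathcal M}\operatorname{sur}L\ \ge\ c\,\varrho^k\Lambda^{1-k}-\beta .$$

The exponent $k$ cannot be lowered; see Remark 1. Theorem 2 follows from a mean value inequality for the size of the range. We say that $\mathcal M$ *controls* $F$ if

$$Fx'-Fx\in\overline{\{L(x'-x):L\in\mathcal M\}}\quad\text{for all }x,x'\in U. \tag{2}$$

Let $N(S,\varepsilon)$ be the supremum of the cardinalities of subsets of $S$ with mutual distances greater than $\varepsilon$.

**Theorem 3.** For $k\in\mathbb N$ and $\theta\in(0,1)$ there is $C$ with the following property. Let $X,Y$ be any Banach spaces, and let $F:U\to Y$ be controlled by a nonempty bounded convex set $\mathcal M$ of operators of rank at most $k$. Then, for every $\varepsilon>0$,

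$$N\big(F(B(x_0,\theta r)),\varepsilon\big)\le C\sup_{L\in\mathcal M}N\big(L(rB_X),\varepsilon\big).$$

Note that $C$ depends neither on the dimensions of the spaces nor on the bound for $\mathcal M$.

Flanders [7] observed that every member of a linear space of operators maps the kernel of a member of maximal rank into the range of that member. This easily bounds the left side by $O(\varepsilon^{-2k})$. Theorem 3 gives $O(\varepsilon^{-k})$.

The proof has three stages. First we shrink the ball in $X$ and enlarge the ball in $Y$, losing only a constant factor (Lemma 5). This is a metric analogue of the reduction to primitive spaces of matrices of Atkinson and Lloyd [1], combined with a quantitative form of Flanders' observation. Next we show that, at the new scales, $F$ is close to a polynomial of bounded degree. Here we use the algebra behind the Dedekind–Mertens lemma (see [8]) and an integral representation in the manner of Smith [12]. Finally we estimate the range of the polynomial by a variant of Yomdin's method [13].

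**2. Consequences of the mean value inequality.** In this section Theorem 3 is taken for granted.

**Lemma 1.** A continuous $F$ satisfying (1) is controlled by $\mathcal M_\beta=\{L+T:L\in\mathcal M,\ \|T\|\le\beta\}$.

**Proof.** Let $h=x'-x$ and $f\in Y^*$. Apply (1) to small positive multiples of $h$. It shows that the lower right Dini derivative of the continuous function $t\mapsto\langle f,F(x+th)\rangle$ is at most $\sup\langle f,\mathcal M_\beta h\rangle$ on $[0,1)$. Hence $\langle f,Fx'-Fx\rangle$ obeys the same bound, and the separation theorem applies. ∎

**Corollary 1.** Let $\dim Y=k$ and let $\mathcal M$ control $F$. Then

$$\operatorname{vol}\overline{F(B(x_0,\theta r))}\le C(k,\theta)\sup_{L\in\mathcal M}\operatorname{vol}L(rB_X).$$

In particular, if $F(U)$ has an interior point, then $\mathcal M$ contains a surjection.

**Proof.** For bounded $S\subset Y$ we have

$$\operatorname{vol}\overline S\le N(S,\varepsilon)\operatorname{vol}(\varepsilon B_Y)\le2^k\operatorname{vol}\big(S+\tfrac\varepsilon2B_Y\big).$$

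For $S=L(rB_X)$ the last volume is $\operatorname{vol}S+O(\varepsilon)$, uniformly in $L\in\mathcal M$. Apply Theorem 3 and let $\varepsilon\to0$. For the last assertion, write $U$ as a countable union of balls $B(x_0,\theta r)$. ∎

**Proof of Theorem 2.** Let $L\in\mathcal M_\beta$ and $s=\operatorname{sur}L$. There are unit vectors $f\in Y^*$ and $y\in Y$ with $\|L^*f\|=s$ and $\langle f,y\rangle=1$. If $s>0$, the sets $L(B_X)+3jsy$, for integers $0\le j\le\Lambda/s$, are disjoint and lie in $4\Lambda B_Y$. Hence

$$\operatorname{vol}L(B_X)\le4^k\Lambda^{k-1}s\operatorname{vol}B_Y,$$

which is also true for $s=0$. Lemma 1 and Corollary 1 now give $\sup_{\mathcal M_\beta}\operatorname{sur}L\ge c\varrho^k\Lambda^{1-k}$. It remains to note that $\operatorname{sur}L=\min_{\|f\|=1}\|L^*f\|$ is a 1-Lipschitz function of $L$. ∎

**Remark 1.** Let $X=Y=\ell_\infty^k$ with $k\ge2$, let $0<\delta\le1$, and let $\sigma(t)=\operatorname{dist}(t,2\delta\mathbb Z)$. Put

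$$Fx=\Big(\sigma(x_1),\dots,\sigma(x_{k-1}),\ \delta^kx_k+\sum_{i<k}\delta^{k-i}x_i\Big).$$

Given $y\in[0,\delta]^k$, choose $x_i\in y_i+2\delta\mathbb Z$ successively for $i=k-1,\dots,1$ so that $|y_k-\sum_{i\le l<k}\delta^{k-l}x_l|\le\delta^{k-i+1}$. Then choose $x_k$ so that $Fx=y$. All $|x_i|$ are at most 2, so $F(2B_X)\supset[0,\delta]^k$.

Let $\mathcal M$ consist of the operators obtained from the formula for $F$ by replacing $\sigma(x_i)$ by $s_ix_i$, where $|s_i|\le1$. Then (1) holds with $\beta=0$, and we may take $\Lambda=k$. Each $L\in\mathcal M$ is within $\delta^k$ of a singular operator, since $\|Le_k\|=\delta^k$. Thus $\operatorname{sur}L\le\delta^k$, and the exponent in Theorem 2 is optimal.

**Corollary 2.** Let $\Omega\subset\mathbb R^n$ be open, let $F:\Omega\to\mathbb R^m$ be locally Lipschitz, and let $k\in\mathbb N$. Suppose that

$$\operatorname{rank}\big(DF(x_1)+\dots+DF(x_{k+1})\big)\le k$$

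for all, not necessarily distinct, points of differentiability $x_1,\dots,x_{k+1}$. Then $N(F(S),\varepsilon)=O(\varepsilon^{-k})$ for every compact $S\subset\Omega$. In particular, $F(S)$ has finite $k$-dimensional Hausdorff measure.

**Proof.** A minor of order $k+1$ of a finite sum $\sum\lambda_iDF(x_i)$ is a form of degree $k+1$ in $\lambda$. It vanishes at all nonnegative integer points with $\sum\lambda_i=k+1$, hence identically. So the convex hull of the derivatives on a small ball consists of matrices of rank at most $k$. This hull controls $F$ on the ball, as one sees by mollification. Apply Theorem 3 to finitely many balls. ∎

Thus, *if a Lipschitz mapping from an open subset of $\mathbb R^n$ into $\mathbb R^m$ has a range of positive measure, then some sum of $m$ of its derivatives is surjective.* By Kaufman's example, single derivatives do not suffice.

We turn to infinite dimensional targets. For symmetric convex sets $B\subset X$ and $K\subset Y$, with $K^\circ\subset Y^*$ the polar of $K$, put $\Delta_0=1$ and

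$$\Delta_j(L;B,K)=\sup\big\{|\det(\langle f_a,Lh_b\rangle)_{a,b\le j}|:f_a\in K^\circ,\ h_b\in B\big\}.$$

Write $\Delta_j(L)=\Delta_j(L;B_X,B_Y)$. We shall use the polarization identity for $j\times j$ matrices,

$$\sum_{\sigma}\det(A_{\sigma(1)}e_1,\dots,A_{\sigma(j)}e_j)=\sum_{S\subset\{1,\dots,j\}}(-1)^{j-|S|}\det\sum_{l\in S}A_l, \tag{3}$$

where $\sigma$ runs over all permutations. If all $A_l$ lie in a convex set on which $|\det|\le D$, then (3) has modulus at most $(2j)^jD$.

**Remark 2.** The identity of $\ell_2$ is controlled by the unit ball $\mathcal M$ of the trace class, and satisfies (1) with $\beta=0$. This set contains no surjection, so the converse to Theorem 1 fails for $Y=\ell_2$. Here $\Delta_j(L)$ is the product of the first $j$ singular values of $L$, so $\sup_{\mathcal M}\Delta_j=j^{-j}$. The next result shows that this example is extremal.

**Proposition 1.** Let $\mathcal M$ control $F$, and suppose that $F(U)$ is not relatively compact. (This holds if $\dim Y=\infty$ and $F(U)$ has an interior point.) Then there is $c>0$ such that $\sup_{L\in\mathcal M}\Delta_j(L)\ge(c/j)^j$ for all $j$.

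**Proof.** Below, $Z\subset X$ denotes a closed subspace of finite codimension and $I\subset Y$ a subspace of finite dimension.

Suppose first that some $L\in\mathcal M$ is not compact. Then there is $\delta>0$ with $\|L|_Z\|>\delta$ for all $Z$, since otherwise $L^*$ would be compact. So we can choose unit vectors $h_i\in\bigcap_{l<i}\ker L^*f_l$ and $f_i$ with $\langle f_i,Lh_i\rangle>\delta$. The resulting matrices are triangular, and $\Delta_j(L)\ge\delta^j$.

Now let all $L\in\mathcal M$ be compact. Suppose that for every $\delta>0$ there are $Z,I$ with $\operatorname{dist}(Lz,I)\le\delta\|z\|$ for all $L\in\mathcal M$ and $z\in Z$. Split $U$ into finitely many sets whose images in $X/Z$ have diameter less than $\delta$. By (2), the bounded set $F(U)$ lies within $O(\delta)$ of finitely many translates of $I$. So it is totally bounded, a contradiction.

Hence there is $\delta>0$ such that, for all $Z,I$, some $L\in\mathcal M$ and unit vectors $h\in Z$, $f\in I^\perp$ satisfy $\langle f,Lh\rangle>\delta$. Given $\eta>0$, compactness lets us choose such $L_i,h_i,f_i$, $i\le j$, with $\|L_lh_i\|\le\eta$ and $\|L_l^*f_i\|\le\eta$ for $l<i$.

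Let $A_l=(\langle f_a,L_lh_b\rangle)_{a,b\le j}$. Its entries with $\max(a,b)>l$ have modulus at most $\eta$. If they were zero, only the identity permutation would contribute to the left side of (3), and it would give a triangular determinant. So the left side equals $\prod_l\langle f_l,L_lh_l\rangle+O(\eta)$. Letting $\eta\to0$, we get $\delta^j\le(2j)^j\sup_{\mathcal M}\Delta_j$. ∎

**3. Geometrical lemmas.** In this section $X$ and $Y$ have finite dimension. The constants $C$, $c$ and those implied by $\lesssim$ and $\approx$ depend only on $k$, $\theta$ and the integer parameters of the lemma at hand. They never depend on $\dim X$ or $\dim Y$.

A *body* is a compact convex symmetric neighbourhood of 0, and $\operatorname{aco}$ denotes the absolutely convex hull. A set is *$K$-separated* if no difference of two distinct points of it lies in $K$. Let $N(S,K)$ be the largest cardinality of a $K$-separated subset of $S$. Then $S$ is covered by $N(S,K)$ translates of $K$.

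For bodies $B\subset X$, $K\subset Y$ and an operator $L$ of rank at most $k$, put

$$W(L;B,K)=\max_{0\le j\le k}\Delta_j(L;B,K).$$

Multiplying $B$ or $K$ by a constant changes $W$ by a bounded factor. Moreover,

$$N(LB,K)\approx W(L;B,K). \tag{4}$$

Indeed, both sides depend only on the bodies $LB$ and $K\cap LX$ in the space $LX$, whose dimension is at most $k$. By John's theorem we may replace these by ellipsoids, with relative semiaxes $s_1\ge s_2\ge\dots$. Then both sides are comparable to $\prod\max(1,s_i)$.

We shall often use the following consequence of Lagrange interpolation. If a polynomial of degree at most $d$ maps $[0,c]$ into a symmetric convex set $S$, then its coefficients lie in $C(d,c)S$.

**Lemma 2.** Let $\mathcal A$ be a compact convex symmetric set of operators, and let $P_1,\dots,P_p$ be homogeneous real polynomials of degrees at most $d$. There are $L_0\in\mathcal A$ and $c=c(p,d)\in(0,1]$ such that

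$$|P_i(L)|\ge c\max_{\mathcal A}|P_i|\quad\text{for all }L\in L_0+c\mathcal A\text{ and all }i.$$

**Proof.** We may assume that $\max_{\mathcal A}|P_i|=|P_i(L_i)|=1$ with $L_i\in\mathcal A$. The functions $P_i(\sum\lambda_lL_l)$ are polynomials of degree at most $d$ and supremum norm 1 on the standard simplex. Their product is nonzero, so by compactness its norm is at least some $c_1(p,d)>0$. This gives $L_0\in\mathcal A$ with $|P_i(L_0)|\ge c_1$ for all $i$. For $L\in\mathcal A$ the polynomial $s\mapsto P_i(L_0+sL)$ is bounded by $2^d$ on $[0,1]$, so its derivative there is $\lesssim1$. ∎

Condition (2) does not force the derivatives of $F$ to lie in $\overline{\mathcal M}$, as Remark 2 illustrates. So we enlarge $\mathcal M$. Put $\mathcal A=\overline{\operatorname{aco}}\,\mathcal M$ and

$$\widehat{\mathcal M}=\{T\in\mathcal L(X,Y):Th\in\mathcal Ah\text{ for every }h\in X\}.$$

This set is compact, convex and symmetric.

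**Lemma 3.** For all $m\in\mathbb N$, all bodies $B,K$ and all $T\in\widehat{\mathcal M}$,

$$\Delta_m(T;B,K)\le C(m)\sup_{L\in\mathcal M}\Delta_m(L;B,K).$$

In particular, if the ranks are at most $k$ on $\mathcal M$, they are so on $\widehat{\mathcal M}$.

**Proof.** Fix $f_1,\dots,f_m\in K^\circ$ and $h_1,\dots,h_m\in B$, and replace each operator $L$ by the matrix $(\langle f_a,Lh_b\rangle)$. We still have $Th\in\mathcal Ah$ for $h\in\mathbb R^m$, and we must estimate $\det T$.

Let $D_j$ be the largest modulus of a minor of order $j$ of a member of $\mathcal A$, with $D_0=1$. The left side of (3) is multilinear, so $D_m\lesssim\sup_{\mathcal M}|\det|$. Let $j_0$ be the largest $j\le m$ with $D_j>0$. For $j\le j_0$ choose a minor $P_j$ of order $j$ with $\max_{\mathcal A}|P_j|=D_j$. Take $L_0$ and $c$ from Lemma 2, and put $T_s=L_0+sT$ for $0\le s\le c$.

Let $1\le j\le\min(m,j_0+1)$. Consider the vectors $h$ for which $T_sh$ vanishes in the rows used by $P_{j-1}$. They form a subspace of codimension at most $j-1$. For such an $h$ choose $L\in L_0+c\mathcal A$ with $Lh=T_sh$.

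Border the submatrix of $L$ defining $P_{j-1}$ by the column $Lh$ and by a further row $i$. The resulting determinant equals $\pm P_{j-1}(L)(Lh)_i$. It is also a combination of minors of $L$ of order $j$, with the coordinates of $h$ as coefficients. Hence $\|T_sh\|\lesssim(D_j/D_{j-1})\|h\|$ in the Euclidean norm.

So the $j$-th singular value of $T_s$ is $\lesssim D_j/D_{j-1}$. If $j_0<m$, then $\det T_s=0$. Otherwise we multiply these estimates. In both cases $|\det T_s|\lesssim D_m$ on $[0,c]$, and $\det T$ is the coefficient of $s^m$ in $\det T_s$. ∎

For the rest of the section $\mathcal M$ is a compact convex symmetric set of operators of rank at most $k$, and

$$w(B,K)=\max_{L\in\mathcal M}W(L;B,K).$$

Given $0\le m\le k$, $f_1,\dots,f_m\in K^\circ$ and $h_0,\dots,h_m\in B$, define

$$u(L)=\frac1{w(B,K)}\sum_{j=0}^m(-1)^j\det\big(\langle f_i,Lh_l\rangle\big)_{1\le i\le m,\ l\ne j}\ h_j .$$

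This is a homogeneous polynomial of degree $m$ in $L$, with values in $X$. Let $\mathcal U(B,K)$ be the family of all these polynomials.

**Lemma 4.** Let $L\in\mathcal M$. Then $u(L)\in(k+1)B$ and $Lu(L)\in K$ for all $u\in\mathcal U(B,K)$. Conversely,

$$B\cap L^{-1}K\subset\frac{(k+1)\,w(B,K)}{W(L;B,K)}\operatorname{aco}\{u(L):u\in\mathcal U(B,K)\}.$$

**Proof.** Write $w=w(B,K)$. The first inclusion is clear. For $f_0\in K^\circ$, the number $w\langle f_0,Lu(L)\rangle$ is the determinant of $(\langle f_i,Lh_l\rangle)_{0\le i,l\le m}$. Its modulus is at most $w$, and it vanishes if $m=k$. So $Lu(L)\in K$.

Now choose $m$, $f_i$ and $h_l$, $1\le i,l\le m$, whose determinant $D$ has modulus $W(L;B,K)$. Let $h_0\in B\cap L^{-1}K$. The vector $wu(L)$ is the formal determinant with top row $(h_0,\dots,h_m)$ and further rows $(\langle f_i,Lh_l\rangle)_l$. Expansion along its first column gives

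$$wu(L)=Dh_0+\sum_{i=1}^m(-1)^i\langle f_i,Lh_0\rangle\,wu_i(L),$$

where $u_i\in\mathcal U(B,K)$ is formed by omitting $f_i$ and $h_0$. Solve for $h_0$. ∎

Fix $B$ and $K$, and put

$$\mathcal U=\mathcal U(B,K),\qquad B_1=\operatorname{aco}\{u(L):u\in\mathcal U,\ L\in\mathcal M\}.$$

The generating set is compact and contains $B/w(B,K)$. So $B_1$ is a body, and $B_1\subset(k+1)B$.

Apply the same construction to the adjoint operators and the pair $(K^\circ,B_1^\circ)$, noting that $W(L^*;K^\circ,B_1^\circ)=W(L;B_1,K)$. We obtain a family $\mathcal V$ of $Y^*$-valued polynomials with

$$v(L)\in(k+1)K^\circ,\qquad L^*v(L)\in B_1^\circ\qquad(v\in\mathcal V,\ L\in\mathcal M).$$

Define a body $K_1$ by $K_1^\circ=\operatorname{aco}\{v(L):v\in\mathcal V,\ L\in\mathcal M\}$. Then $K\subset(k+1)K_1$.

**Lemma 5.** There are a constant $a=a(k)$ and a subspace $Z\subset X$ of codimension at most $k(k+1)$ such that:

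(i) $N(B,aB_1)\,N(K_1,aK)\,w(B_1,K_1)\lesssim w(B,K)$;

(ii) $|\langle v(L),L'u(L)\rangle|\lesssim1$ for all $u\in\mathcal U$, $v\in\mathcal V$ and $L,L'\in\mathcal M$;

(iii) $L'(Z\cap B_1)\subset CK_1$ for all $L'\in\mathcal M$.

**Proof.** Apply Lemma 2 to three determinants which attain $w(B,K)$, $w(B_1,K)$ and $w(B_1,K_1)$. We get $L_0\in\mathcal M$ such that, on $L_0+c\mathcal M$, each of the three functions $W$ is at least $c$ times its maximum over $\mathcal M$. By Lemma 4 there is $b=b(k)\ge1$ with

$$B\cap L_0^{-1}K\subset bB_1,\qquad K^\circ\cap(L_0^*)^{-1}B_1^\circ\subset bK_1^\circ .$$

Taking polars in the second inclusion gives $K_1\subset b(K+L_0B_1)$. Put $a=(2k+4)b+2$.

(i) Let $\{x_i\}\subset B$ be $aB_1$-separated, and let $z_j\in B_1$ have $K$-separated images under $L_0$. Suppose that $L_0(x_i+z_j-x_{i'}-z_{j'})\in K$. The vector in parentheses lies in $(2k+4)(B\cap L_0^{-1}K)$, so $x_i-x_{i'}\in aB_1$. Hence $i=i'$, and then $j=j'$. Therefore

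$$N(B,aB_1)\,N(L_0B_1,K)\le N\big(L_0((k+2)B),K\big).$$

By (4) and the choice of $L_0$,

$$N(B,aB_1)\,w(B_1,K)\lesssim w(B,K). \tag{5}$$

Next let $\{y_i\}\subset K_1$ be $aK$-separated, and choose $z_i\in bB_1$ with $y_i-L_0z_i\in bK$. Put $b'=2+(2b+1)(k+1)$, and let $x_j\in B_1$ have $b'K_1$-separated images under $L_0$. If $L_0(z_i+x_j-z_{i'}-x_{j'})\in K$, then

$$y_i-y_{i'}+L_0(x_j-x_{j'})\in(2b+1)K .$$

This gives first $j=j'$ and then $i=i'$. Therefore

$$N(K_1,aK)\,N(L_0B_1,b'K_1)\le N\big(L_0((b+1)B_1),K\big),$$

and so $N(K_1,aK)\,w(B_1,K_1)\lesssim w(B_1,K)$. Together with (5) this proves (i).

(ii) Let $u\in\mathcal U$ and $L,L'\in\mathcal M$. Put $\xi(s)=u(L+sL')$ and $\zeta(s)=(L+sL')\xi(s)$. By homogeneity, these polynomials map $[0,1]$ into $2^kB_1$ and $2^{k+1}K$, respectively. Hence $\xi'(0)\in CB_1$ and $\zeta'(0)\in CK$. Since $L'u(L)=\zeta'(0)-L\xi'(0)$, we get

$$|\langle f,L'u(L)\rangle|\lesssim1\quad\text{whenever }f\in K^\circ\text{ and }L^*f\in B_1^\circ. \tag{6}$$

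Take $f=v(L)/(k+1)$.

(iii) Let $q=\operatorname{rank}L_0$. Among the generators of $K_1^\circ$ choose $f_i=v_i(L_i)$, $1\le i\le q$, so that the $L_0^*f_i$ form a basis of $L_0^*Y^*$ of maximal volume. By Cramer's rule, every generator can be written as

$$f=\sum t_if_i+g,\qquad|t_i|\le1,\quad L_0^*g=0,\quad g\in(k+1)^2K^\circ .$$

Put $Z=\bigcap_{i=0}^q\ker L_i$, and let $z\in Z\cap B_1$ and $L'\in\mathcal M$.

For $0\le t\le c/2$, the operator $L=(1-t)L_0+tL_i$ belongs to $\mathcal M\cap(L_0+c\mathcal M)$ and annihilates $z$. By Lemma 4, $z\in C\operatorname{aco}\{u(L):u\in\mathcal U\}$. So (ii) gives $|\langle v_i(L),L'z\rangle|\lesssim1$. The expression $\langle v_i(L),L'z\rangle$ is a polynomial in $t$ of degree at most $k$, so it is bounded at $t=1$ too. Thus $|\langle f_i,L'z\rangle|\lesssim1$.

In the same way, Lemma 4 and (6) at $L_0$ give $|\langle g,L'z\rangle|\lesssim1$. Hence $|\langle f,L'z\rangle|\lesssim1$ for every generator $f$ of $K_1^\circ$. ∎

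**4. Analytical lemmas and the proof of Theorem 3.** We keep the conventions of Section 3 and put $Q=[-1,1]^p$. We say that a real function on $Q$ is *of class $\mathcal O_j$* if it equals $\sum_{|\gamma|=j}\partial^\gamma\rho_\gamma$, where the $\rho_\gamma$ are smooth and $|\rho_\gamma|\lesssim1$.

**Lemma 6.** Let $d\in\mathbb N$. To each smooth $G:Q\to Y$ one can assign a polynomial $P$ of degree at most $d$ with the following properties.

(i) If $f\in Y^*$ and $\partial^\alpha\langle f,G\rangle$ is of class $\mathcal O_d$ for all $|\alpha|=d+1$, then $|\langle f,G-P\rangle|\lesssim1$ on $Q$.

(ii) If $DG$ takes values in a compact convex symmetric set $\mathcal A$, then $DP(t)\in C\mathcal A$ for $t\in Q$.

**Proof.** Fix a smooth $\varphi$ of integral 1, compactly supported in the interior of $Q$. Let $P$ be the averaged Taylor polynomial

$$P(t)=\sum_{|\alpha|\le d}\frac1{\alpha!}\int\partial^\alpha G(y)\,(t-y)^\alpha\varphi(y)\,dy .$$

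By Taylor's formula,

$$G(t)-P(t)=\sum_{|\alpha|=d+1}\frac{d+1}{\alpha!}\int_0^1\!\!\int s^d(\partial^\alpha G)(t+s(y-t))\,(t-y)^\alpha\varphi(y)\,dy\,ds .$$

For $|\gamma|=d$ we have $s^d(\partial^\gamma\rho)(t+s(y-t))=\partial_y^\gamma[\rho(t+s(y-t))]$. Integration by parts in $y$ proves (i).

The derivative $DP$ is the averaged Taylor polynomial of $DG$ of degree $d-1$. Integrating by parts again, we obtain $DP(t)=\int\kappa(t,y)DG(y)\,dy$ with a scalar kernel $|\kappa|\lesssim1$. This proves (ii). ∎

**Lemma 7.** Let $P:\mathbb R^p\to Y$ be a polynomial of degree at most $d$ with $\operatorname{rank}DP\le k$ on $Q$, and let $K\subset Y$ be a body. Then

$$N(P(Q),K)\lesssim w:=\max_{t\in Q}W(DP(t);Q,K).$$

**Proof.** The coefficients of $P$ span a space of dimension $q\lesssim1$, and we may assume $q\ge1$. Identify this space with $\mathbb R^q$ by an Auerbach basis for the norm given by $K$. Then $K$-separated points are more than $1/q$ apart in the maximum norm. Also, all minors of $DP$ on $Q$ have modulus at most $w$.

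Put $\Phi(t,y)=P(t)+y$ on the cube $R=[-1,1]^{p+q}$. Then $N(P(Q),K)\le q^q\operatorname{vol}\Phi(R)$, and the minors of $D\Phi$ of order $q$ have modulus at most $w$.

Let $S$ consist of the lexicographically least points of the nonempty fibres of $\Phi|_R$. By the Tarski–Seidenberg theorem, $S$ belongs to a semialgebraic family that depends only on $p,q,d$; the parameters are the coefficients of $P$. We use the following standard facts [5, Chapters 3, 4 and 7].

- Semialgebraic bijections preserve dimension, so $\dim S\le q$.
- $S$ is a finite disjoint union of $C^1$ manifolds.
- If $\pi_I$ is the projection onto a set $I$ of $q$ coordinates, then almost all fibres of $\pi_I|_S$ are finite.
- The cardinalities of the finite fibres are bounded uniformly over the family.

Let $S'$ be the union of the manifolds of dimension $q$. The others have null images. We have $\Phi(S)=\Phi(R)$, so two applications of the area formula give

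$$\operatorname{vol}\Phi(R)\le\int_{S'}|d\Phi_1\wedge\dots\wedge d\Phi_q|\le w\sum_I\int_{S'}|dx_I|=w\sum_I\int_{[-1,1]^q}\#\big(S'\cap\pi_I^{-1}(z)\big)\,dz\lesssim w .\qquad ∎$$

**Proof of Theorem 3.** *Reductions.* Assume that $x_0=0$ and $r=1$. Take finitely many points of $\theta B_X$ whose images are more than $\varepsilon$ apart. We must bound their number.

Restrict $F$ and $\mathcal M$ to the span of these points. Then compose them with an operator of norm at most 1 into a finite dimensional $\ell_\infty$ space, given by functionals that norm the differences of the images. This preserves the hypotheses and the separation, and it does not increase the right side of the inequality. So we may assume that $X$ and $Y$ have finite dimension.

By (2), $F$ is Lipschitz and $DF\in\widehat{\mathcal M}$ almost everywhere. A sufficiently fine mollification preserves the separation. So we may assume that $F$ is smooth on the open ball of radius $(1+\theta)/2$, with $DF\in\widehat{\mathcal M}$ there.

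We now apply Section 3 to $\widehat{\mathcal M}$, to $B=B_X$ and to an arbitrary body $K\subset Y$. We shall prove that, for some $C_0=C_0(k,\theta)$,

$$F(\theta B)\text{ is covered by }\lesssim w(B,K)\text{ translates of }C_0K. \tag{7}$$

This suffices. Indeed, take $K=(\varepsilon/2C_0)B_Y$. Each translate of $C_0K$ then contains at most one of our images. By Lemma 3 and (4), $w(B,K)\lesssim\sup_{L\in\mathcal M}N(LB,\varepsilon)$.

*Coordinates.* Let $p=\operatorname{codim}Z\le k(k+1)$. If $p=0$, then Lemma 5(iii) puts the image of each set $\theta B\cap(x+aB_1)$ into a translate of $CK_1$, and (7) follows from Lemma 5(i). So let $p\ge1$.

Among the generators of $B_1$ choose $e_1,\dots,e_p$ whose classes form a basis of $X/Z$ of maximal volume. Put $Jt=\sum t_ie_i$, and let $\pi$ be the projection onto $J\mathbb R^p$ along $Z$. Cramer's rule gives

$$\pi B_1\subset JQ\subset pB_1,\qquad x-\pi x\in Z\cap(p+1)B_1\quad(x\in B_1).$$

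So Lemma 5(ii) and (iii) yield

$$|\langle v(L),L'\pi u(L)\rangle|\lesssim1\qquad(u\in\mathcal U,\ v\in\mathcal V,\ L,L'\in\widehat{\mathcal M}). \tag{8}$$

Put $\eta=(1-\theta)/(4k(k+1)^2)$, so that $\eta JQ\subset\frac{1-\theta}4B$. Fix $x\in\theta B$ and define $G(t)=F(x+\eta Jt)$ for $t\in Q$.

*Approximation by a polynomial.* Fix an index $i$ and a generator $f$ of $K_1^\circ$. Write $e_i=u(L^0)$ and $f=v(L^1)$, and put $L^s=(1-s)L^0+sL^1$. Expand

$$J^{-1}\pi u(L^s)=\sum_{j=0}^ks^j\xi_j,\qquad\langle v(L^s),G\rangle=\sum_{j=0}^ks^jg_j .$$

The first polynomial maps $[0,1]$ into $Q$, so $\xi_j\in CQ$. Let $D_j$ denote differentiation in the direction $\xi_j$. Then $D_0=\partial/\partial t_i$ and $\sum_jg_j=\langle f,G\rangle$.

By (8), the polynomial

$$\Big(\sum_js^jD_j\Big)\Big(\sum_js^jg_j\Big)=\eta\,\big\langle v(L^s),DF(x+\eta Jt)\,\pi u(L^s)\big\rangle$$

is bounded for $s\in[0,1]$ and $t\in Q$. Hence its coefficients $R_j=\sum_{l\le j}D_{j-l}g_l$, $0\le j\le k$, are of class $\mathcal O_0$. The identity

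$$D_0^{j+1}g_j=D_0^jR_j-\sum_{l<j}D_{j-l}D_0^{j-1-l}\big(D_0^{l+1}g_l\big)$$

shows, by induction on $j$, that $D_0^{j+1}g_j$ is of class $\mathcal O_j$. Apply $D_0^{k-j}$ and sum over $j$. It follows that $(\partial/\partial t_i)^{k+1}\langle f,G\rangle$ is of class $\mathcal O_k$.

Put $d=pk$. Every multi-index $\alpha$ with $|\alpha|=d+1$ has some entry $\alpha_i\ge k+1$. So $\partial^\alpha\langle f,G\rangle$ is of class $\mathcal O_d$, with bounds independent of the generator $f$. Lemma 6 gives a polynomial $P$ of degree at most $d$ such that

$$G(t)-P(t)\in CK_1,\qquad DP(t)\in\{LJ:L\in C\widehat{\mathcal M}\}\qquad(t\in Q).$$

Since $JQ\subset pB_1$, Lemma 7 gives $N(P(Q),K_1)\lesssim w(B_1,K_1)$. Consequently, for every $x\in\theta B$,

$$F(x+\eta JQ)\text{ is covered by }\lesssim w(B_1,K_1)\text{ translates of }CK_1. \tag{9}$$

*Counting.* Cover $\theta B$ by at most $N(B,aB_1)$ translates of $aB_1$. As $\pi(aB_1)\subset aJQ$, each translate can be split into $\lesssim1$ parts on which the differences of values of $\pi$ lie in $\eta JQ$. Thus $\theta B$ is a union of $\lesssim N(B,aB_1)$ nonempty sets $\Omega$ such that

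$$x'-x\in2aB_1,\qquad\pi(x'-x)\in\eta JQ\qquad(x,x'\in\Omega).$$

Fix $x\in\Omega$. For $x'\in\Omega$ put $x''=x+\pi(x'-x)$. Then $x''\in x+\eta JQ$ and $x'-x''\in Z\cap CB_1$. Integrating $DF$ along the segment $[x'',x']$ and using Lemma 5(iii), we get $Fx'-Fx''\in CK_1$.

So, by (9), $F(\Omega)$ is covered by $\lesssim w(B_1,K_1)$ translates of $CK_1$. Each of them is covered by $N(K_1,aK)$ translates of $CaK$. The total number of translates is

$$\lesssim N(B,aB_1)\,w(B_1,K_1)\,N(K_1,aK)\lesssim w(B,K)$$

by Lemma 5(i). This proves (7), and with it the theorem. ∎

**Remark 3.** The constant in Corollary 1 is at least $(\theta k)^k$, as the identity of $\mathbb R^k$ and the unit ball of the trace norm show. We have not tried to find its true growth. The proof uses $\theta<1$ to make room for the sets $x+\eta JQ$, and we do not know whether Theorem 3 holds for the whole ball $U$.
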